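# On the Local Rademacher Complexity of Linear Hypothesis Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localization is the standard way to improve a Rademacher complexity bound. We determine how much it can gain for norm-constrained linear predictors, on every sample. A simple upper bound is obtained by removing a low-rank component of the data and taking the global complexity of what remains. We prove a matching lower bound whenever the input space has finite cotype, and we construct samples on which it fails in every other Banach space. For weights bounded in $\ell_p$-norm, the answer is explicit: it is governed by the distance from the data matrix to low-rank matrices in the $(2,p^*)$-group norm, with a lower bound whose constant is $1/13$ for all $1\le p\le\infty$.

## 1. Introduction

Learning guarantees for linear predictors are commonly derived from their Rademacher complexity. For weight vectors of $\ell_p$-norm at most $W$, Awasthi, Frank and Mohri (2020) showed that the empirical complexity is of order $\frac Wm\|X^\top\|_{2,p^*}$, where $X$ is the data matrix. Their lower bound leaves little room to improve this estimate. The resulting guarantees can still be improved by *localization*, which counts only the hypotheses whose mean square on the sample is at most $r$ (Bartlett, Bousquet and Mendelson, 2005). This note determines how large that improvement can be. We treat general norms, a direction that Awasthi et al. mention in their conclusion.

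There is an obvious way to use the local constraint. One removes a component of rank $k$ from the data, pays $\sqrt{rk/m}$ for it, and applies the global bound to the rest. For Euclidean norms, this is the familiar truncation of the spectrum, which is known to be tight. For other norms there is no spectral decomposition, and one could hope to gain much more by letting the removed component depend on the Rademacher variables.

We show that this gains at most a constant factor if and only if the input space has finite cotype. No assumption is made on the sample. The result covers, for example, matrix predictors bounded in spectral norm, with a constant independent of all dimensions. For $\ell_p$-norms, a separate argument gives explicit constants. It shows that the bounds of Awasthi et al. are the $k=0$ case of a formula valid at every radius.

Section 2 fixes the notation. Section 3 states the general lower bound (Theorem 1), its converse (Theorem 2) and the $\ell_p$ bounds (Theorem 3), and compares them with earlier work. The proofs are in Appendices A to D.

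## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $p^*$ for the conjugate of $p$. For a matrix $Y$, $\|Y\|_{2,p^*}$ is the $\ell_{p^*}$-norm of the vector of Euclidean lengths of its columns. A *projection* is always an orthogonal projection of $\mathbb R^m$, and a *contraction* is an $m\times m$ matrix of operator norm at most one. Throughout, $\sigma$ is a vector of independent uniform signs and $g$ is a standard Gaussian vector.

Let $\mathcal X$ be a real Banach space and let
$$\mathcal F=\{x\mapsto w(x)\colon \|w\|_{\mathcal X^*}\le W\}.$$
We identify a sample $\mathcal S=(x_1,\dots,x_m)$ with the operator $X\colon z\mapsto\sum_i z_ix_i$. For $\mathcal X=\ell_{p^*}^d$, we denote the hypothesis set by $\mathcal F_p$, and $X$ is a $d\times m$ matrix. The empirical Rademacher complexity and its local version at $r>0$ are
$$\widehat{\mathfrak R}_{\mathcal S}(\mathcal F)=\frac Wm\,\mathbb E\|X\sigma\|,\qquad \widehat{\mathfrak R}_{\mathcal S}(\mathcal F;r)=\mathbb E\sup_{\substack{f\in\mathcal F\\ \frac1m\sum_i f(x_i)^2\le r}}\frac1m\sum_{i=1}^m\sigma_if(x_i).$$

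Theorems 1 and 2 of Awasthi et al. (2020) state that
$$\frac{W}{\sqrt2\,m}\|X^\top\|_{2,p^*}\le\widehat{\mathfrak R}_{\mathcal S}(\mathcal F_p)\le \frac{C_pW}m\|X^\top\|_{2,p^*}.\tag{1}$$
Here one can take $C_p=\sqrt{2\log(2d)}$ for $p=1$, $C_p=\sqrt{(p^*+1)/e}$ for $1<p<2$, and $C_p=1$ for $p\ge2$.

For a projection $P$, let $\mathcal S_P$ be the *residual sample*, whose operator is $X(I-P)$. We define the *projection bound*
$$U_{\mathcal S}(r)=\min_P\left\{\sqrt{\frac{r\operatorname{rank}P}{m}}+\widehat{\mathfrak R}_{\mathcal S_P}(\mathcal F)\right\}.$$
The prediction vector $\theta=(f(x_i))_i$ of any $f\in\mathcal F$ satisfies
$$\langle\sigma,\theta\rangle\le|P\sigma|\,|\theta|+W\|X(I-P)\sigma\|.\tag{2}$$
Since $\mathbb E|P\sigma|^2=\operatorname{rank}P$, we always have $\widehat{\mathfrak R}_{\mathcal S}(\mathcal F;r)\le U_{\mathcal S}(r)$.

Let $2\le q<\infty$ and $\kappa\ge1$. A seminorm $h$ has *cotype $q$ with constant $\kappa$* if every finite family of vectors satisfies
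$$\Big(\sum_i h(z_i)^q\Big)^{1/q}\le\kappa\,\mathbb E\,h\Big(\sum_i\sigma_iz_i\Big).$$
We say that $\mathcal X$ *contains $\ell_\infty^n$* if there are $v_1,\dots,v_n\in\mathcal X$ such that $\|a\|_\infty\le\|\sum_i a_iv_i\|\le2\|a\|_\infty$ for all $a\in\mathbb R^n$. By the theorem of Maurey and Pisier (1976), $\mathcal X$ has no finite cotype if and only if it contains $\ell_\infty^n$ for every $n$.

## 3. Local Rademacher Complexity of Linear Hypothesis Sets

Our main result is the following lower bound.

**Theorem 1.** *Assume that $\mathcal X$ has cotype $q$ with constant $\kappa$. There is a constant $c\in(0,1]$, depending only on $q$ and $\kappa$, such that for every sample $\mathcal S$ and every $r>0$,*
$$c\,U_{\mathcal S}(r)\le\widehat{\mathfrak R}_{\mathcal S}(\mathcal F;r)\le U_{\mathcal S}(r).$$

We prove it in Appendix A. The next result, proved in Appendix B, shows that the assumption cannot be weakened.

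**Theorem 2.** *Assume that $\mathcal X$ contains $\ell_\infty^n$, where $n\ge4$ is a power of two. Then there are a sample of size $n$ and an $r>0$ such that*
$$U_{\mathcal S}(r)\ge c_0\sqrt{\frac{\log n}{\log\log n}}\;\widehat{\mathfrak R}_{\mathcal S}(\mathcal F;r)>0,$$
*where $c_0>0$ is an absolute constant. Consequently, the projection bound is tight up to a constant, over all samples and radii, if and only if $\mathcal X$ has finite cotype.*

The constant we obtain in Theorem 1 decreases quickly with $q$. For $\ell_p$-norms, we can do much better. Let
$$\Delta_k=\min_{\operatorname{rank}Y\le k}\|X^\top-Y\|_{2,p^*}=\min_{\operatorname{rank}P\le k}\|(I-P)X^\top\|_{2,p^*}.$$

**Theorem 3.** *For every $1\le p\le\infty$, every sample and every $r>0$,*
$$\frac1{13}\min_{0\le k\le m}\left\{\sqrt{\frac{rk}m}+\frac Wm\Delta_k\right\}\le\widehat{\mathfrak R}_{\mathcal S}(\mathcal F_p;r)\le\min_{0\le k\le m}\left\{\sqrt{\frac{rk}m}+\frac{C_pW}m\Delta_k\right\}.$$

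The proof is in Appendix C. For large $r$, both minima are attained at $k=0$, and we recover (1) up to the numerical constant.

Theorem 1 also determines how well least squares fits random labels. This quantity is an offset Rademacher complexity in the sense of Liang, Rakhlin and Sridharan (2015).

**Corollary 4.** *In the setting of Theorem 1, let $\Gamma=\min_P\{\frac1m\operatorname{rank}P+2\widehat{\mathfrak R}_{\mathcal S_P}(\mathcal F)\}$. Then*
$$\frac{c^2}4\,\Gamma\le1-\mathbb E\min_{f\in\mathcal F}\frac1m\sum_{i=1}^m(f(x_i)-\sigma_i)^2\le\Gamma.$$

### 3.1 Discussion

The corollary is a limitation on guarantees themselves, whatever their proof. Every hypothesis has expected square loss at least one on fresh random labels at the same points. Thus, on every sample, the average generalization gap of least squares is at least $c^2\Gamma/4$ for this label distribution.

Theorems 2 and 3 nearly determine the worst-case loss of the projection bound as $p\to1$. Let $L=\log d$ if $p=1$, and let $L=p^*$ if $1<p<2$ and $d\ge2^{p^*}$. For large $L$, the supremum of $U_{\mathcal S}(r)/\widehat{\mathfrak R}_{\mathcal S}(\mathcal F_p;r)$ lies between constant multiples of $\sqrt{L/\log L}$ and $\sqrt L$. So most of the factor $C_p$ would be lost even if the complexity of the residual sample were computed exactly.

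The lower bound of Theorem 3 uses only that the norm of $\mathcal X$ is a monotone function of the absolute values of the coordinates. It therefore holds with the same constant for every such norm, with that norm replacing $\ell_{p^*}$ in $\Delta_k$. This includes the group norms of multiple kernel learning. Theorem 1 needs no coordinates. For instance, the trace norm has cotype 2 with an absolute constant (Tomczak-Jaegermann, 1974), so $c$ is absolute for matrix predictors bounded in spectral norm.

### 3.2 Comparison with Previous Work

For $p=2$, $\Delta_k^2$ is the sum of the eigenvalues of $X^\top X$ after the $k$ largest. Theorem 3 then reduces to the known formula for kernel classes (Mendelson, 2003; Bartlett et al., 2005). Wei, Fang and Wainwright (2018) studied localization around other points of an ellipsoid.

For $p\ne2$, the closest work we know is that of Kloft and Blanchard (2011), on the population version of the complexity in multiple kernel learning. Their upper bound for $p\le2$ assumes uncorrelated blocks of features, and their bound for $p\ge2$ is a spectral one. Their lower bound concerns special distributions. Gordon, Litvak, Mendelson and Pajor (2007) estimated localized Gaussian widths of $\ell_p$-balls and of convex hulls. Bellec (2017) gave bounds for convex hulls that are tight under a restricted isometry condition.

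Our bounds hold for arbitrarily correlated features. The following example shows that neither the spectrum nor the quantity in (1) can take the place of $\Delta_k$.

**Proposition 5.** *For every $p\ne2$ and $m\ge2$, there are two samples of size $m$ with the same Gram matrix $X^\top X$, and with all rows of $X$ of unit length, whose local complexities for $\mathcal F_p$ differ by a factor of at least $\sqrt{m-1}/2$ at some $r$.*

On the Banach space side, suppose that $\mathcal X$ has nontrivial type. The conclusion of Theorem 1 can then be derived from the boundedness of the Rademacher projection (Pisier, 1982). That approach gives dimension-dependent constants for $\ell_1^d$ and for the trace norm. Related approximation results for spaces of weak cotype 2 are due to Milman and Pisier (1986). To our knowledge, the result under finite cotype alone is new, and so is the characterization in Theorem 2. The sources of the individual techniques are indicated in the proofs.

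## 4. Conclusion

When the input space has finite cotype, the entire benefit of localization for linear predictors comes from low-rank structure in the data, up to a constant factor. In every other Banach space, this fails. For $\ell_p$-constraints, the relevant structure is measured by the same group norm that governs the global complexity. We have not determined the best dependence of the constant in Theorem 1 on $q$ and $\kappa$, nor closed the gap of $\sqrt{\log L}$ in Section 3.1.

## Appendix A. Proof of Theorem 1

We first show that, under finite cotype, a random contraction with small second moment retains little of a Gaussian average (A.2). Applied to the Jacobian of the residual of a metric projection, this gives a small-ball estimate (A.3). We then rescale the data so that this estimate applies (A.4), deduce a Gaussian lower bound (A.5), and pass to signs (A.6).

### A.1 Notation and known inequalities

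Let $K=\{(f(x_i))_i\colon f\in\mathcal F\}\subset\mathbb R^m$. This set is compact, convex and symmetric, and its support function is the seminorm $h(z)=W\|Xz\|$. Put
$$K_\rho=\{\theta\in K\colon|\theta|\le\rho\},\qquad b(T)=\mathbb E\sup_{\theta\in T}\langle\sigma,\theta\rangle,\qquad \omega(T)=\mathbb E\sup_{\theta\in T}\langle g,\theta\rangle.$$
With $\rho=\sqrt{mr}$, we have
$$m\,\widehat{\mathfrak R}_{\mathcal S}(\mathcal F;r)=b(K_\rho),\qquad m\,U_{\mathcal S}(r)=\min_P\big\{\rho\sqrt{\operatorname{rank}P}+\mathbb E\,h((I-P)\sigma)\big\}.$$

We use the following known facts.

**(F1)** (Talagrand, 1996.) For every closed set $C$, $\mathbb E\operatorname{dist}(g,C)^2\le2\log(1/\mathbb P(g\in C))$. This is the transportation inequality applied to the Gaussian measure conditioned on $C$.

**(F2)** (Maurey and Pisier; see Pisier, 1986, Theorem 2.2.) Let $F\colon\mathbb R^m\to\mathbb R^m$ be Lipschitz, with Jacobian $J$ and $\mathbb EF(g)=0$. Let $g'$ be an independent copy of $g$. Then every seminorm $h$ satisfies $\mathbb E\,h(F(g))\le\frac\pi2\mathbb E\,h(J(g)g')$.

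**(F3)** (Anderson, 1955.) If $\xi$ is a centered Gaussian vector and $C$ is closed, convex and symmetric, then $\mathbb P(\xi\in C+v)\le\mathbb P(\xi\in C)$ for all $v$.

**(F4)** (Pajor and Tomczak-Jaegermann, 1986.) There is an absolute constant $C_*$ with the following property. For every compact convex symmetric $T\subset\mathbb R^m$ and every integer $k\ge1$, some subspace $V$ of dimension at most $k$ satisfies $|\theta|\le C_*\omega(T)/\sqrt k$ for all $\theta\in T\cap V^\perp$.

Cotype $q$ implies cotype $\lceil q\rceil$ with the same constant, so we assume that $q$ is an integer. The seminorm $h$ has cotype $q$ with constant $\kappa$, and so does its composition with any matrix. Lemmas 6 and 7 hold for every seminorm on $\mathbb R^m$ with this property.

For an $m\times m$ matrix $A$, let
$$G(A)=\mathbb E\,h(Ag),\qquad G_k=\min_{\operatorname{rank}P\le k}G(I-P).$$
The function $G$ is a seminorm. By Jensen's inequality, $AA^\top\preceq BB^\top$ implies $G(A)\le G(B)$. In particular, $G(AB)\le G(A)$ for every contraction $B$.

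Apply the cotype inequality to the vectors $A_ig_i$, where the $g_i$ are independent copies of $g$. Taking expectations and using Jensen's inequality gives
$$\Big(\sum_iG(A_i)^q\Big)^{1/q}\le\kappa\,G\bigg(\Big(\sum_iA_iA_i^\top\Big)^{1/2}\bigg).\tag{3}$$

### A.2 Random contractions

For diagonal matrices with independent entries, estimates of the following kind go back to Maurey and Pisier (1976). We need one for matrices that do not commute. The bound on products used in the proof is in the spirit of Buchholz (2001).

**Lemma 6.** *Let $A$ be a random contraction with $\mathbb EAA^\top\preceq\eta I$, where $\eta>0$. Then $\mathbb E\,G(A)\le8q\kappa^2\,\eta^{1/q}\,G(I)$.*

*Proof.* We may assume that $G(I)=1$. Let $D$ be the smallest constant such that $\mathbb EG(A)\le D\eta^{1/q}$ for all admissible $A$ and $\eta$. It is finite, since $\mathbb EG(A)\le\mathbb E\|A\|\le\min(1,\sqrt{m\eta})$. To bound $D$, it suffices to consider $\eta\le1$.

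Let $N=\lceil1/\eta\rceil$, so that $1\le N\eta\le2$. Take independent copies $A_1,\dots,A_N$ of $A$, and put $Q_i=A_iA_i^\top$ and $Z=\sum_iQ_i$. By (3) and Jensen's inequality,
$$N^{1/q}\,\mathbb EG(A)\le\kappa\,\mathbb EG(Z^{1/2}).\tag{4}$$

We claim that $\|\mathbb E\,Q_{i_1}\cdots Q_{i_q}\|\le\eta^j$ whenever the indices take exactly $j$ distinct values. To see this, work in the Hilbert space $L_2(\Omega;\mathbb R^m)$ over the product space of the $N$ copies. Each $Q_i$ acts on it by multiplication. Let $E_i$ denote integration over the $i$th copy. It is an orthogonal projection of this Hilbert space, and it commutes with every $E_l$ and with $Q_l$ for $l\ne i$. Moreover,
$$\|Q_i^{1/2}E_i\varphi\|^2=\mathbb E\langle E_i\varphi,(\mathbb EQ_i)E_i\varphi\rangle\le\eta\|\varphi\|^2.$$
Thus $Q_i^{1/2}E_i$ and its adjoint $E_iQ_i^{1/2}$ have norm at most $\sqrt\eta$.

Constant unit vectors $u,v$ are fixed by every $E_i$. In $\langle u,Q_{i_1}\cdots Q_{i_q}v\rangle_{L_2}$, we may therefore insert $E_i$ just before the first occurrence of $Q_i$ and just after its last occurrence. Now write each $Q_i$ as $Q_i^{1/2}Q_i^{1/2}$. Each distinct index contributes two factors of norm at most $\sqrt\eta$, and all other factors have norm at most one. This proves the claim.

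Expand $Z^q$ and group the terms according to the partition of $\{1,\dots,q\}$ defined by equal indices. There are at most $q^q$ partitions, and a partition with $j$ blocks accounts for at most $N^j$ terms. Hence $\mathbb EZ^q\preceq(2q)^qI$.

Let $\Pi_t$ be the spectral projection of $Z$ for the interval $(t^2,\infty)$. Since $\Pi_t\preceq t^{-2q}Z^q$, we have $\mathbb E\Pi_t\preceq(2q/t^2)^qI$. By the definition of $D$,
$$\mathbb EG(\Pi_t)\le\min(1,2qD/t^2).$$
Using $Z^{1/2}=\int_0^\infty\Pi_t\,dt$, we obtain
$$\mathbb EG(Z^{1/2})\le\int_0^\infty\min(1,2qD/t^2)\,dt=2\sqrt{2qD}.$$
By (4), $\mathbb EG(A)\le2\kappa\sqrt{2qD}\,\eta^{1/q}$. Therefore $D\le2\kappa\sqrt{2qD}$, that is, $D\le8q\kappa^2$. ∎

### A.3 A small-ball estimate

From now on, let $\eta_0=(64q\kappa^2)^{-q}$.

**Lemma 7.** *Let $M=G(I)>0$ and $s\ge0$. Assume that $G(P)\le M/8$ for every projection of rank at most $s$. Then $\mathbb P(h(g)\le M/4)\le e^{-\eta_0s/4}$.*

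*Proof.* Let $C=\{h\le M/2\}$ and $\phi(z)=\frac12\operatorname{dist}(z,C)^2$. The function $\phi$ is convex. Its gradient is $F(z)=z-\pi_C(z)$, where $\pi_C(z)$ is the point of $C$ nearest to $z$. The map $F$ is odd and 1-Lipschitz, and its Jacobian is almost everywhere a symmetric matrix between $0$ and $I$. Let $J$ be this Jacobian at $g$.

Since $h(g)\le M/2+h(F(g))$, we have $\mathbb E\,h(F(g))\ge M/2$. By (F2), $\mathbb EG(J)\ge M/\pi$.

Let $P$ be the spectral projection of $\mathbb EJ$ for the eigenvalues above $\eta_0$. Since $J^2\preceq J$, Lemma 6 applies to $(I-P)J$ with $\eta=\eta_0$. It gives
$$\frac M\pi\le\mathbb EG(PJ)+\mathbb EG((I-P)J)\le G(P)+\frac M8.$$
Hence $G(P)>M/8$. By assumption, $\operatorname{rank}P>s$, and so $\mathbb E\operatorname{tr}J\ge\eta_0s$. On the other hand,
$$\begin{aligned}
\mathbb E\operatorname{tr}J&=\mathbb E\langle g,\nabla\phi(g)\rangle&&\text{(integration by parts)}\\
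&\le\mathbb E\,\phi(2g)=2\,\mathbb E\operatorname{dist}(g,C/2)^2&&\text{(convexity and }\phi\ge0)\\
&\le4\log\big(1/\mathbb P(h(g)\le M/4)\big)&&\text{(F1).}
\end{aligned}$$
Comparing the two bounds proves the lemma. ∎

### A.4 Rescaling the data

The determinant maximization below is a constrained version of the $\ell$-position (Figiel and Tomczak-Jaegermann, 1979).

**Lemma 8.** *Let $1\le n\le m$ and $G_{n-1}>0$. There is a contraction $A$ such that $M=G(A)$ satisfies*
$$M\ge G_{n-1}/4,\qquad\mathbb P(h(Ag)\le M/4)\le e^{-\alpha n},\qquad\text{where }\alpha=\frac{\eta_0}{12(16\kappa)^q}.$$

*Proof.* Let $L=G_{n-1}/2$, and let $\mathcal A$ be the compact set of contractions $B$ with $G(B)\le L$. Every $B\in\mathcal A$ has at least $n$ singular values that are at most $3/4$. Otherwise, $BB^\top\succeq(3/4)^2(I-P)$ for some projection of rank at most $n-1$, which would give $G(B)\ge\frac34G_{n-1}>L$.

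Choose $B\in\mathcal A$ maximizing $|\det B|$. The maximum is positive, because small multiples of $I$ belong to $\mathcal A$. We claim that
$$G(B(I-P))\ge L/2\quad\text{whenever }\operatorname{rank}P\le n/3.\tag{5}$$
Suppose that this fails for some $P$. The contraction $B_1=B(I-P/2)=\frac12B+\frac12B(I-P)$ then satisfies $G(B_1)\le3L/4$, so it belongs to $\mathcal A$. Obtain $B_2$ by multiplying its $n$ smallest singular values by $4/3$. Then $B_2$ is a contraction and $G(B_2)\le\frac43G(B_1)\le L$. However,
$$|\det B_2|\ge(4/3)^n2^{-n/3}|\det B|>|\det B|.$$
This contradiction proves (5).

Now let $s=n/(3(16\kappa)^q)$. Choose a maximal family, possibly empty, of mutually orthogonal projections $P_1,\dots,P_N$ with $\operatorname{rank}P_i\le s$ and $G(BP_i)>L/16$. By (3),
$$N^{1/q}L/16\le\kappa G(B)\le\kappa L.$$
Thus $N\le(16\kappa)^q$, and $P_0=\sum_{i=1}^NP_i$ has rank at most $n/3$. Put $A=B(I-P_0)$. By (5), $M\ge L/2$.

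Let $P$ be any projection of rank at most $s$, and let $P'$ be the projection onto the range of $(I-P_0)P$. It has rank at most $s$ and is orthogonal to every $P_i$. By maximality,
$$G(AP)=G(BP'(I-P_0)P)\le G(BP')\le L/16\le M/8.$$
It remains to apply Lemma 7 to the seminorm $z\mapsto h(Az)$. ∎

### A.5 The Gaussian lower bound

**Lemma 9.** *Let $1\le n\le m$, $G_{n-1}>0$ and $\rho_n=G_{n-1}/\sqrt n$. Then $\omega(K_{\rho_n})\ge c_1G_{n-1}$, where $c_1>0$ depends only on $q$ and $\kappa$.*

*Proof.* Write $T=K_{\rho_n}$ and $\omega(T)=\varepsilon G_{n-1}$. We may assume that $\varepsilon\le1/128$. Since $\omega(K)=G_0\ge G_{n-1}$, we then have $T\ne K$. So $T$ contains a symmetric segment of half-length $\rho_n$. This gives $\omega(T)\ge\sqrt{2/\pi}\,\rho_n$, that is,
$$\varepsilon^2n\ge2/\pi.\tag{6}$$

Apply (F4) with $k=\lfloor C_*^2\varepsilon^2n\rfloor+1$. Every vector of $T\cap V^\perp$ has length strictly less than $\rho_n$. By convexity, it follows that $K\cap V^\perp\subset T$.

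The support function of $K\cap V^\perp$ is the quotient seminorm $h_V(z)=\min_{v\in V}h(z-v)$. With $A$ and $M$ as in Lemma 8,
$$\mathbb E\,h_V(Ag)\le\mathbb E\,h_V(g)\le\omega(T)\le M/32.$$
By Markov's inequality, with probability at least $1/2$, both $h_V(Ag)\le M/8$ and $h(Ag)\le4M$ hold. On this event, some $v\in V$ satisfies $h(Ag-v)\le M/8$ and $h(v)\le5M$.

By the volumetric covering bound, $\{v\in V\colon h(v)\le5M\}$ is covered by at most $81^k$ balls of $h$-radius $M/8$. Hence the center $v_0$ of one of these balls satisfies
$$\tfrac12\,81^{-k}\le\mathbb P(h(Ag-v_0)\le M/4)\le e^{-\alpha n},$$
where the second inequality follows from (F3) and Lemma 8. Taking logarithms and using (6),
$$\alpha n\le5C_*^2\varepsilon^2n+6\le(5C_*^2+10)\,\varepsilon^2n.$$
The lemma follows with $c_1=\min\{1/128,\sqrt{\alpha/(5C_*^2+10)}\}$. ∎

### A.6 From Gaussian to Rademacher variables

Keep the notation of Lemma 9, and let $P$ attain $G_{n-1}$. For $t>0$, let $\bar g$ be obtained by clipping the coordinates of $g$ to $[-t,t]$. Put $F(g)=g-\bar g$ and $\tau=\mathbb P(|g_1|>t)$. Then
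$$\omega(T)\le\mathbb E\sup_{\theta\in T}\langle\bar g,\theta\rangle+\rho_n\,\mathbb E|PF(g)|+\mathbb E\,h((I-P)F(g)).$$
We bound the three terms in turn.

The function $a\mapsto\mathbb E\sup_{\theta\in T}\sum_ia_i\sigma_i\theta_i$ is convex and equals $t\,b(T)$ at every vertex of $[-t,t]^m$. Conditioning on the absolute values of the coordinates of $\bar g$ shows that the first term is at most $t\,b(T)$.

The coordinates of $F(g)$ are independent and centered. By the Gaussian Poincaré inequality, their variance is at most $\tau$. So the second term is at most $\rho_n\sqrt{n\tau}=\sqrt\tau\,G_{n-1}$.

The Jacobian of $F$ at $g$ is a random diagonal projection with mean $\tau I$. Apply (F2) and Lemma 6 to the seminorm $z\mapsto h((I-P)z)$. This bounds the third term by $4\pi q\kappa^2\tau^{1/q}G_{n-1}$.

Choose $t$, depending only on $q$ and $\kappa$, so that $\sqrt\tau+4\pi q\kappa^2\tau^{1/q}\le c_1/2$. Lemma 9 then gives $b(K_{\rho_n})\ge c_2G_{n-1}$, with $c_2=c_1/(2t)$. Since $K_\rho\supset\min(1,\rho/\rho_n)K_{\rho_n}$, we conclude that
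$$b(K_\rho)\ge c_2\min\{\rho\sqrt n,\,G_{n-1}\}\qquad(\rho>0,\ 1\le n\le m).\tag{7}$$
This inequality also holds, trivially, when $G_{n-1}=0$.

Finally, couple $\sigma=\operatorname{sign}(g)$, so that $\sigma=\sqrt{\pi/2}\,\mathbb E[g\mid\sigma]$. By Jensen's inequality,
$$m\,U_{\mathcal S}(r)\le\sqrt{\pi/2}\,\min_k\{\rho\sqrt k+G_k\}.$$
Let $n$ be the smallest positive integer with $G_n\le\rho\sqrt n$. It is at most $m$, because $G_m=0$. If $n=1$, the minimum is at most $\min\{2\rho,G_0\}$. If $n\ge2$, it is at most $2\rho\sqrt n$, and $G_{n-1}>\rho\sqrt{n/2}$. In both cases, it is at most $2\sqrt2\min\{\rho\sqrt n,G_{n-1}\}$. Together with (7), this proves Theorem 1 with $c=\min\{1,c_2/(2\sqrt\pi)\}$. ∎

## Appendix B. Proof of Theorem 2

We keep the notation $K_\rho$, $h$ and $b$. Convex duality gives
$$\sup_{\theta\in K_\rho}\langle z,\theta\rangle=\min_{y\in\mathbb R^m}\{h(y)+\rho|z-y|\}.\tag{8}$$

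By scaling, assume that $W=1$. Let $H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$ and rows $u_1,\dots,u_n$. Let $v_1,\dots,v_n$ span the copy of $\ell_\infty^n$, and define the sample by $Xz=\sum_j\langle u_j,z\rangle v_j$. Then
$$\|Hz\|_\infty\le h(z)\le2\|Hz\|_\infty.$$
Take $\rho=\sqrt{(\log n)/n}$ and $r=\rho^2/n$.

*The local complexity is small.* Let $t=\sqrt{2\log\log n}$. Define $y$ by letting $Hy$ be the vector $H\sigma$ clipped to $[-t,t]^n$. Then $h(y)\le2t$. By Hoeffding's inequality,
$$\mathbb E|\sigma-y|^2\le n\int_0^\infty4s\,e^{-(t+s)^2/2}\,ds\le4ne^{-t^2/2}=\frac{4n}{\log n}.$$
By (8), $0<b(K_\rho)\le2\sqrt{2\log\log n}+2$.

*The projection bound is large.* If $\operatorname{rank}P>n/8$, then $\rho\sqrt{\operatorname{rank}P}\ge\sqrt{(\log n)/8}$. Otherwise $\sum_j|Pu_j|^2\le n/8$, so at least $n/2$ indices satisfy $|Pu_j|\le1/2$. For these indices, let $\tilde u_j$ be $(I-P)u_j$ clipped to $[-n^{-1/2},n^{-1/2}]^n$. Clipping fixes $u_j$, so $|\tilde u_j-u_j|\le1/2$. The vectors $\tilde u_j$ are therefore $(\sqrt2-1)$-separated.

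Applying a 1-Lipschitz function to each coordinate does not increase $b$ (Ledoux and Talagrand, 1991, Section 4.2). Hence
$$\mathbb E\,h((I-P)\sigma)\ge b(\{(I-P)u_j\}_j)\ge b(\{\tilde u_j\}_j).$$
We now use the Sudakov minoration for Bernoulli processes (Talagrand, 2021, Section 6.4). It states that a $\delta$-separated set $T$ of $N$ vectors, each of sup-norm at most $a$, satisfies $b(T)\ge c'\min\{\delta\sqrt{\log N},\delta^2/a\}$ for an absolute constant $c'>0$. With $N\ge n/2$ and $a=n^{-1/2}$, this is at least an absolute constant times $\sqrt{\log n}$.

In both cases, the contribution of $P$ to $m\,U_{\mathcal S}(r)$ is at least an absolute constant times $\sqrt{\log n}$. This proves the stated inequality. The characterization follows from Theorem 1 and the Maurey–Pisier theorem. ∎

## Appendix C. Proof of Theorem 3

The upper bound follows by applying (1) to the residual samples in $U_{\mathcal S}(r)$. For the lower bound, we follow the proof of Theorem 2 of Awasthi et al. (2020), with Khintchine's inequality replaced by a version that tolerates perturbations.

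### C.1 A robust Khintchine inequality

The next lemma is related to the rigidity of independent random variables in $L_1$ (Malykhin, 2024). Projecting a Gaussian vector onto an intersection of slabs is a device from discrepancy theory (Rothvoss, 2017).

**Lemma 10.** *Let $y=y(\sigma)\in\mathbb R^m$ satisfy $\mathbb E|y-\sigma|^2\le s$. There is a subspace $V$ of dimension at most $9s$ such that*
$$\mathbb E|\langle a,y\rangle|\ge\tfrac18\operatorname{dist}(a,V)\qquad\text{for all }a\in\mathbb R^m.$$

*Proof.* Let $n=\lfloor9s\rfloor+1$. If $n>m$, take $V=\mathbb R^m$. Otherwise, fix $\varepsilon>0$ and consider the convex body
$$\mathcal B=\{a\colon\mathbb E|\langle a,y\rangle|+\varepsilon|a|\le1\}.$$
As in Auerbach's lemma, choose $z_1,\dots,z_n\in\mathcal B$ spanning a parallelepiped of maximal $n$-dimensional volume. Put $V_i=\operatorname{span}\{z_j\colon j\ne i\}$ and $D_i=\operatorname{dist}(z_i,V_i)>0$. By maximality, $\operatorname{dist}(a,V_i)\le D_i$ for all $a\in\mathcal B$. We will show that $\min_iD_i\le8$.

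Let $P$ be the projection onto the span of the $z_i$. Within this span, let $u_i$ be the unit normal to $V_i$ with $\langle u_i,z_i\rangle=D_i$. Every $\xi$ in the span satisfies
$$\xi=\sum_i\langle u_i,\xi\rangle z_i/D_i.\tag{9}$$

Let $C=\{z\colon|\langle u_i,z\rangle|\le5/2\text{ for all }i\}$. By the inequality of Šidák (1967),
$$\mathbb P(g\in C)\ge\mathbb P(|g_1|\le5/2)^n\ge0.9875^n.$$
Couple $\sigma=\operatorname{sign}(g)$, and set $\xi=\sqrt{\pi/2}\,P\,\mathbb E[\pi_C(g)\mid\sigma]$, where $\pi_C$ is the nearest-point map. Then $|\langle u_i,\xi\rangle|\le\frac52\sqrt{\pi/2}\le3.2$. By Jensen's inequality and (F1),
$$\mathbb E|\xi-P\sigma|^2\le\pi n\log(1/0.9875)\le n/25.$$
In particular, $(\mathbb E|\xi|^2)^{1/2}\le\frac65\sqrt n$. Since $s\le n/9$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}
\mathbb E\langle\xi,y\rangle&=\mathbb E|P\sigma|^2+\mathbb E\langle\xi-P\sigma,P\sigma\rangle+\mathbb E\langle\xi,y-\sigma\rangle\\
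&\ge n-\frac n5-\frac65\cdot\frac n3=0.4\,n.
\end{aligned}$$
On the other hand, (9) and $z_i\in\mathcal B$ give $\mathbb E\langle\xi,y\rangle\le3.2\,n/\min_iD_i$. Hence $\min_iD_i\le8$.

We have found a subspace $V$ of dimension $n-1$ with $\operatorname{dist}(a,V)\le8(\mathbb E|\langle a,y\rangle|+\varepsilon|a|)$ for all $a$. To finish, let $\varepsilon\to0$ along a sequence for which these subspaces converge. ∎

### C.2 The lower bound

Let $\psi=b(K_\rho)$, and let $y=y(\sigma)$ attain the minimum in (8) at $z=\sigma$. Every seminorm $\nu$ satisfies $\mathbb E\nu(\sigma)^2\le2(\mathbb E\nu(\sigma))^2$ (Latała and Oleszkiewicz, 1994). Applied to the left side of (8), this gives $\rho^2\mathbb E|\sigma-y|^2\le2\psi^2$.

Apply Lemma 10 with $s=2\psi^2/\rho^2$, and let $k=\dim V$. Then $\rho\sqrt k\le3\sqrt2\,\psi$. Denoting the rows of $X$ by $a_1,\dots,a_d$, we also have
$$\begin{aligned}
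\psi&\ge W\,\mathbb E\|Xy\|_{p^*}&&\text{(by (8))}\\
&\ge W\,\big\|(\mathbb E|\langle a_j,y\rangle|)_j\big\|_{p^*}&&\text{(Jensen's inequality)}\\
&\ge\tfrac W8\,\big\|(\operatorname{dist}(a_j,V))_j\big\|_{p^*}\ge\tfrac W8\Delta_k&&\text{(Lemma 10).}
\end{aligned}$$
Thus $\rho\sqrt k+W\Delta_k\le(3\sqrt2+8)\psi\le13\psi$. Dividing by $m$ completes the proof. ∎

## Appendix D. Proofs of Corollary 4 and Proposition 5

### D.1 Proof of Corollary 4

The middle quantity equals $\frac1m\mathbb E\sup_{\theta\in K}\{2\langle\sigma,\theta\rangle-|\theta|^2\}$. By (2), the supremum is at most $|P\sigma|^2+2h((I-P)\sigma)$ for every $P$. This gives the upper bound.

For the lower bound, assume that $\Gamma>0$. The middle quantity is at least $2\widehat{\mathfrak R}_{\mathcal S}(\mathcal F;r)-r\ge2cU_{\mathcal S}(r)-r$ for every $r$. Each projection satisfies $\frac1m\operatorname{rank}P\ge\Gamma/2$ or $\widehat{\mathfrak R}_{\mathcal S_P}(\mathcal F)\ge\Gamma/4$. Hence
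$$U_{\mathcal S}(r)\ge\min\{\sqrt{r\Gamma/2},\,\Gamma/4\}.$$
Taking $r=c^2\Gamma/8$ gives $2cU_{\mathcal S}(r)-r\ge c^2\Gamma/2-c^2\Gamma/8\ge c^2\Gamma/4$. ∎

### D.2 Proof of Proposition 5

Assume that $W=1$. Let $n=m-1$ and $d=2nN$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^m$.

The rows of the first data matrix are $e_1,\dots,e_n$ together with $d-n$ copies of $e_0$. The rows of the second are the $2n$ vectors
$$\sqrt{1-\tfrac1{2N}}\,e_0\pm\tfrac1{\sqrt{2N}}\,e_i\qquad(1\le i\le n),$$
each repeated $N$ times. All rows have unit length, and both Gram matrices equal $\operatorname{diag}(d-n,1,\dots,1)$.

In both cases, $K$ is invariant under changing the sign of the $e_0$-coordinate, so it contains its projection onto $e_0^\perp$. Computing support functions shows that this projection is an $\ell_p^n$-ball. Its radius is $\lambda=1$ for the first sample and $\lambda=(2N)^{1/p^*-1/2}$ for the second. Therefore
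$$\min\{\lambda n^{1/p^*},\rho\sqrt n\}\le b(K_\rho)\le\rho+\lambda n^{1/p^*},$$
where the lower bound is obtained by taking $\theta$ proportional to $(0,\sigma_1,\dots,\sigma_n)$.

Since $p\ne2$, we can choose $N$ so that the two values of $\lambda$ differ by a factor of at least $\sqrt n$. Let $\rho$ be $n^{1/p^*}$ times the smaller value. Then $b(K_\rho)\le2\rho$ for one sample and $b(K_\rho)\ge\rho\sqrt n$ for the other. ∎
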